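# A Center–Lipschitz Condition on the Nondifferentiable Part and the Convergence of a Modified Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=x_n-G'(x_n)^{-1}F(x_n)$ in Banach spaces, where $G$ is continuously differentiable and $F-G$ has affine invariant Lipschitz constant $M<1$. Let $\eta$ bound the first step, and let $K,L$ be the Lipschitz and center–Lipschitz constants of $G'$. Every valid convergence criterion in these constants implies $2L\eta\le(1-M)^2$. We pass this barrier by using the center–Lipschitz constant $M_0\le M$ of $F-G$. Put $\Theta=(1-M)(1+M-2M_0)$, and let the domain contain the closed ball of radius $(1-M)/L$ about $x_0$. The method converges if $6L\eta\le\Theta$, whatever $K$ is, and also if $2L\eta\,(1+K(1-M_0^2)/(8L))^2\le\Theta$. For fixed $M_0$ the gain is unbounded as $M\to1$. For $M_0>0$, no criterion in the five constants can go beyond $2L\eta\le\Theta$, and the numbers $2$ and $6$ are best possible. The condition $2L\eta\le\Theta$ is sufficient on the real line when $K\le(1+\sqrt2)L$, but not in every normed plane.

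**AMS (MOS) Subject Classification Codes:** 65J15, 65H10, 47J25, 49M15

**Key Words:** Modified Newton Method, Nondifferentiable Operator, Banach Space, Center–Lipschitz Condition, Majorizing Sequence, Newton–Kantorovich Hypothesis.

## 1. Introduction

Let $F$ map an open convex subset $\mathcal D$ of a real Banach space $\mathcal X$ into a real Banach space $\mathcal Y$. Our aim is to compute a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

when $F$ need not be differentiable. Given a differentiable operator $G$ close to $F$, one can use the modified Newton method

$$x_{n+1}=x_n-G'(x_n)^{-1}F(x_n)\qquad(n\ge0),\quad x_0\in\mathcal D, \tag{1.2}$$

which goes back to Zinčenko [16].

With the constants defined in Section 2, the classical convergence condition is $2K\eta\le(1-M)^2$; see [11] and [2, Theorem 1]. Variable moduli are treated in [6], [13], [15]. Argyros [1], [2] weakened such conditions by means of the center–Lipschitz constant $L$ of $G'$. Finer majorizing sequences [4], [5] and restricted domains [3] followed. Newton's method under a center condition alone is studied in [9], [10].

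No criterion in $\eta,K,L,M$ can be weaker than

$$2L\eta\le(1-M)^2, \tag{1.3}$$

since otherwise a solution need not exist. Moreover, the usual majorizing sequences bound $\|x_n-x_0\|$ by the sum of the step lengths. This keeps $L\eta$ of order $(1-M)^2$ even if a fixed center–Lipschitz constant $M_0>0$ of $F-G$ is used in the first step (Remark 2).

Here the distances and the steps are majorized separately, so that $M_0$ acts at every step. The right side of (1.3) is then replaced by

$$\Theta=(1-M)(1+M-2M_0)=(1-M)^2+2(1-M)(M-M_0). \tag{1.4}$$

The main result is Theorem 3. It shows that $6L\eta\le\Theta$ is sufficient in every Banach space, provided that $\mathcal D$ contains the closed ball of radius $(1-M)/L$ about $x_0$. The factor $6$ can be lowered towards $2$ as $K(1-M_0)/L\to0$. Section 3 proves that both factors are optimal and gives exact criteria for scalar equations. Section 4 contains comparisons and examples.

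## 2. Semilocal convergence using pairs of majorizing sequences

Let $G:\mathcal D\to\mathcal Y$ be continuously Fréchet differentiable, and let $\Gamma=G'(x_0)^{-1}\in\mathcal L(\mathcal Y,\mathcal X)$. Put

$$H(x)=\Gamma\big((F-G)(x)-(F-G)(x_0)\big).$$

For constants $\eta>0$, $0\le M_0\le M<1$ and $0<L\le K\le\infty$, with $L$ finite, consider the following conditions for $x,y\in\mathcal D$:

$$\|\Gamma F(x_0)\|\le\eta; \tag{2.1}$$

$$\|H(x)-H(y)\|\le M\|x-y\|; \tag{2.2}$$

$$\|\Gamma(G'(x)-G'(x_0))\|\le L\|x-x_0\|; \tag{2.3}$$

$$\|\Gamma(G'(x)-G'(y))\|\le K\|x-y\|; \tag{2.4}$$

$$\|H(x)\|\le M_0\|x-x_0\|. \tag{2.5}$$

Conditions (2.1)–(2.4) are those of [2, Theorem 6]. The value $K=\infty$ means that (2.4) is dropped. Condition (2.5) excludes no operator, because it always holds with $M_0=M$.

We write $\overline U(x,r)$ for a closed ball, and set

$$h=L\eta,\quad k=K/L,\quad \mu=1-M,\quad c=1-M_0,\quad p(t)=h-ct+\tfrac12t^2 .$$

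Thus $0<\mu\le c\le1$ and $\Theta=\mu(2c-\mu)=c^2-(c-\mu)^2$.

**Normalization.** In all proofs we use the variable $L(x-x_0)$ and the operators $L\Gamma F$ and $L\Gamma(G-G(x_0))$. This commutes with (1.2), preserves $M$ and $M_0$, and turns $\eta,K,L$ into $h,k,1$. We then have

$$x_0=0,\qquad G(0)=0,\qquad G'(0)=I,\qquad F=F(0)+G+H .$$

Put $E(x,y)=G(y)-G(x)-G'(x)(y-x)$. Integration along segments and the Banach lemma give, for $x,y\in\mathcal D$,

$$\|G(x)-x\|\le\tfrac12\|x\|^2,\qquad \|G'(x)^{-1}\|\le\frac1{1-\|x\|}\ \text{ if }\|x\|<1, \tag{2.6}$$

$$\|E(x,y)\|\le\|y-x\|\int_0^1\min\big\{ks\|y-x\|,\ (2-s)\|x\|+s\|y\|\big\}\,ds, \tag{2.7}$$

$$\|F(x)-F(y)\|\ge\Big(\mu-\frac{\|x\|+\|y\|}2\Big)\|x-y\|. \tag{2.8}$$

We begin with a majorization principle.

**Lemma 1.** *Assume (2.1)–(2.5). Let $0=\rho_0\le\rho_1\le\dots<1$ have limit $\rho^\star$, with $\overline U(x_0,\rho^\star/L)\subseteq\mathcal D$. Let $\{\delta_n\}$ be positive and summable, with $\delta_0=h$. Put $M_n=M$ for $n\ge1$, and*

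$$\omega_n=\int_0^1\min\{ks\delta_n,\ (2-s)\rho_n+s\rho_{n+1}\}\,ds .$$

*Suppose that for each $n\ge0$*

$$(1-\rho_{n+1})\,\delta_{n+1}\ge(M_n+\omega_n)\,\delta_n, \tag{2.9}$$

*and that at least one of the following holds:*

- (a) $\rho_{n+1}\ge\rho_n+\delta_n$;
- (b) $\rho_{n+1}\ge h+M_0\rho_n+\frac12\rho_n^2+\rho_n\delta_n$;
- (c) $n\ge1$ *and* $\rho_{n+1}-\frac12\rho_{n+1}^2\ge h+M_0\rho_n+\frac k2\max\{\delta_{n-1},\delta_n\}^2$.

*Then the sequence (1.2) is well defined and converges to a solution $x^\star$ of (1.1). For all $n\ge0$,*

$$L\|x_n-x_0\|\le\rho_n,\qquad L\|x_{n+1}-x_n\|\le\delta_n,\qquad L\|x_n-x^\star\|\le\sum_{j\ge n}\delta_j .$$

*Proof.* Write $v_n=x_{n+1}-x_n$. Suppose that $\|x_j\|\le\rho_j$ and $\|v_j\|\le\delta_j$ for $j\le n$, which is true for $n=0$. Put $b_j=-F(0)-H(x_j)$. By (1.2) and (2.5),

$$G(x_j)+G'(x_j)v_j=b_j,\qquad\|b_j\|\le h+M_0\rho_n\qquad(j\le n). \tag{2.10}$$

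We first show that $\|x_{n+1}\|\le\rho_{n+1}$. In case (a) this is the triangle inequality. In case (b) it follows from

$$x_{n+1}=b_n+(x_n-G(x_n))+(I-G'(x_n))v_n .$$

In case (c), let $y=x_n+sv_n\in\mathcal D$ with $0\le s\le1$. Using (2.10) for $j=n-1$ and $j=n$, we get

$$G(y)=(1-s)\big(b_{n-1}+E(x_{n-1},x_n)\big)+s\,b_n+E(x_n,y).$$

Consequently

$$\|G(y)\|\le h+M_0\rho_n+\frac k2\big((1-s)\delta_{n-1}^2+s^2\delta_n^2\big)\le\rho_{n+1}-\tfrac12\rho_{n+1}^2. \tag{2.11}$$

Suppose that $\|x_{n+1}\|>\rho_{n+1}$. The segment $[x_n,x_{n+1}]$ starts in $\overline U(0,\rho_{n+1})$, which lies in the open set $\mathcal D$. It therefore contains a point $y\in\mathcal D$ with $\rho_{n+1}<\|y\|<1$. By (2.6),

$$\|G(y)\|\ge\|y\|-\tfrac12\|y\|^2>\rho_{n+1}-\tfrac12\rho_{n+1}^2,$$

which contradicts (2.11).

Hence $\|x_{n+1}\|\le\rho_{n+1}$ in all cases. In particular $x_{n+1}\in\mathcal D$ and $G'(x_{n+1})$ is invertible. Next,

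$$F(x_{n+1})=E(x_n,x_{n+1})+H(x_{n+1})-H(x_n).$$

Apply (2.7), together with (2.5) if $n=0$ and (2.2) if $n\ge1$. This gives

$$\|F(x_{n+1})\|\le(M_n+\omega_n)\delta_n\le(1-\rho_{n+1})\delta_{n+1}.$$

So $\|v_{n+1}\|\le\delta_{n+1}$ by (2.6), and the induction is complete. Since $\sum\delta_n<\infty$, the sequence converges in $\overline U(0,\rho^\star)$ with the stated error bound. Its limit solves (1.1) because $F(x_n)\to0$. □

**Remark 2.** Let $\{t_n\}$ be the decreasing sequence of [2, (3.10)]. Whenever it stays positive, the numbers $\rho_n=1-Lt_n$ and $\delta_n=L(t_n-t_{n+1})$ satisfy (2.9) and (a). So Lemma 1 contains the majorization used in [2], as well as its variants with center constants in the first step.

Pairs that use (a) at every step have an intrinsic limit. Let $M_0>0$. By (2.9), $\delta_{n+1}\ge M\delta_n/(1-\rho_{n+1})$ for $n\ge1$, so summability forces $\rho^\star\le\mu$. Also $\delta_n\ge M_0M^{n-1}h$ for $n\ge1$, whence $\rho^\star\ge M_0h/\mu$. Thus, however small $K$ is made by restricting the domain,

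$$L\eta\le(1-M)^2/M_0. \tag{2.12}$$

Alternatives (b) and (c) remove this limit and lead to the main theorem.

**Theorem 3.** *Assume (2.1)–(2.5) and $h<1$, and put*

$$\delta=\frac{M_0h+h^2/2}{1-h}.$$

*Suppose that either $k<\infty$ and*

$$2h+k\delta^2+\Big(M-M_0+\frac{k\delta}2\Big)^2<(1-M_0)^2, \tag{A}$$

*or*

$$h+\frac\mu3\,\delta<h_\infty:=\frac\mu3\Big(c-\frac\mu6\Big). \tag{B}$$

*In case (A), let $r$ be the smaller zero of $p(t)+k\delta^2/2$, and let $q=(M+k\delta/2)/(1-r)$. In case (B), let $r$ be the smaller zero of $p(t)+\delta t$, and let $q=(M+2r)/(1-r)$. Then $0<r<\mu$ and $q<1$.*

*If $\overline U(x_0,r/L)\subseteq\mathcal D$, then the sequence (1.2) is well defined, stays in this ball, and converges to a solution $x^\star$ of (1.1), with*

$$\|x_n-x^\star\|\le\frac{\delta\,q^{\,n-1}}{L(1-q)}\qquad(n\ge1).$$

*There is no other solution in $\mathcal D\cap\overline U(x_0,\mu/L)$.*

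*Proof.* In case (A),

$$0<r=c-\sqrt{c^2-2h-k\delta^2}<c-(M-M_0+k\delta/2)=\mu-k\delta/2 .$$

In case (B), the polynomial $p(t)+\delta t$ is positive at $0$ and negative at $\mu/3$, so $0<r<\mu/3$. In both cases $q<1$ and $p(r)\le0$. The last inequality gives $r\ge h$ and

$$r-h\ge M_0r+\tfrac12r^2\ge M_0h+\tfrac12h^2+h(r-h).$$

Hence $h+\delta\le r$.

We apply Lemma 1 with

$$\rho_1=h,\qquad\rho_n=r\ \ (n\ge2),\qquad\delta_n=\delta q^{n-1}\ \ (n\ge1).$$

Here $\omega_0\le h/2$, and $\omega_n\le\min\{k\delta/2,\,2r\}$ for $n\ge1$. Thus (2.9) holds. Alternative (a) holds for $n=0,1$. For $n\ge2$, the equation defining $r$ gives (c) in case (A) and (b) in case (B). Uniqueness follows from (2.8), since $\|x^\star\|\le r<\mu$. □

The criteria can be made linear in $\eta$. From now on we shall often assume that

$$\overline U\big(x_0,(1-M)/L\big)\subseteq\mathcal D. \tag{2.13}$$

**Corollary 4.** *Assume (2.1)–(2.5) and (2.13). The conclusions of Theorem 3 hold under any one of the conditions*

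$$2L\eta\,\Big(1+\frac{K(1-M_0^2)}{8L}\Big)^2\le\Theta, \tag{2.14}$$

$$L\eta\,\Big(1+\frac{1-M^2}6\Big)\le h_\infty, \tag{2.15}$$

$$6L\eta\le\Theta. \tag{2.16}$$

*The last two allow $K=\infty$.*

*Proof.* Each condition implies $h<c^2/2$. Therefore

$$\frac\delta h<\frac{(1-c/2)^2}{1-c^2/2}\le\tau:=1-\frac c2=\frac{1+M_0}2 .$$

Assume (2.14). Condition (A) can be written as

$$2h+k\delta(c-\mu)+\Big(k+\frac{k^2}4\Big)\delta^2<\Theta .$$

Put $z=(c-\mu)/c\in[0,1)$ and $w=c\tau=(1-M_0^2)/2\le\frac12$. Since $2h\le\Theta=c^2(1-z^2)$, the left side is less than

$$2h\Big[1+\frac{kwz}2+\Big(\frac k4+\frac{k^2}{16}\Big)w^2(1-z^2)\Big]
\le2h\Big[1+\frac{kw}2\Big(z+\frac{1-z^2}4\Big)+\frac{k^2w^2}{16}\Big].$$

This is at most $2h(1+kw/4)^2\le\Theta$, so (A) holds.

Condition (2.15) implies (B), because $\mu\tau\le(1-M^2)/2$. Finally, (2.16) gives

$$h+\frac{\mu\delta}3<\frac\mu3\Big(c-\frac\mu2\Big)\Big(1+\frac\mu3\Big)\le\frac\mu3\Big(c-\frac\mu2+\frac\mu3\Big)=h_\infty,$$

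which is again (B). □

At the cost of a factor $2$ in (2.16), condition (2.5) can be replaced by its consequence

$$\|x-x_0+H(x)\|\ge(1-M_0)\|x-x_0\|\qquad(x\in\mathcal D). \tag{2.17}$$

**Theorem 5.** *Assume (2.1)–(2.4), (2.17) and $4h<c^2$. Put $r=c-\sqrt{c^2-4h}$ and*

$$q(t)=\frac1{1-r}\Big(M+\min\Big\{2t,\ \frac{kh}{2(1-r)}\Big\}\Big).$$

*Suppose that $q:=q(r)<1$ and $\overline U(x_0,r/L)\subseteq\mathcal D$. Then the sequence (1.2) is well defined, stays in this ball, and converges to the only solution $x^\star$ in it, with*

$$\|x_n-x^\star\|\le\frac{\eta\,q^n}{(1-r)(1-q)}\qquad(n\ge0).$$

*The inequalities $4h<c^2$ and $q<1$ hold for every $K\le\infty$ if $12L\eta\le\Theta$.*

*Proof.* By (2.6) and (2.17), every $y\in\mathcal D$ with $r<\|y\|<c$ satisfies

$$\|F(y)\|\ge c\|y\|-\tfrac12\|y\|^2-h>h. \tag{2.18}$$

Choose $r'\in(r,c)$ with $q(r')<1$. Suppose that $\|x_n\|\le r$ and $\|F(x_n)\|\le hq^n$, which is true for $n=0$. Then $v_n=x_{n+1}-x_n$ satisfies $\|v_n\|\le\|F(x_n)\|/(1-r)$. For $y=x_n+sv_n\in\mathcal D$ with $0\le s\le1$,

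$$F(y)=(1-s)F(x_n)+E(x_n,y)+H(y)-H(x_n).$$

If $\|y\|\le t$ and $t\ge r$, then (2.2) and (2.7) yield

$$\|F(y)\|\le\big(1-s+s\,q(t)\big)\|F(x_n)\|. \tag{2.19}$$

If $\|x_{n+1}\|>r$, some such $y$ satisfies $r<\|y\|\le r'$. Then (2.19) gives $\|F(y)\|\le h$, contrary to (2.18). Hence $\|x_{n+1}\|\le r$. Now (2.19) with $s=1$ and $t=r$ gives $\|F(x_{n+1})\|\le hq^{n+1}$.

Convergence and the error bound follow by summation. Since $q<1$ implies $r<\mu$, uniqueness follows from (2.8). Finally, $12h\le\Theta$ gives $2h<h_\infty$. Hence $4h<c^2$ and $r<\mu/3$, so that $q<1$. □

For example, if $\mathcal X$ is a Hilbert space and $H$ is monotone, then (2.17) holds with $M_0=0$. Under (2.1)–(2.3) and (2.13), the condition $12L\eta\le1-M^2$ is then sufficient.

## 3. Necessary conditions and scalar equations

Let $2h\le c^2$, and let $r^\star=c-\sqrt{c^2-2h}$ be the smaller zero of $p$. Then $r^\star\le\mu$ if and only if $2h\le\Theta$. For $0\le a<r^\star$ put

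$$d(a)=\frac{p(a)}{1-a}=(r^\star-a)\,\frac{c-(a+r^\star)/2}{1-a}.$$

We have $0<d(a)<r^\star-a$. Consequently the sequence

$$a_0=0,\qquad a_{n+1}=a_n+d(a_n)$$

increases to $r^\star$, and $d(a_n)\to0$. For $k<\infty$ define

$$\Lambda(a,d)=a+\frac d2+\int_0^1\min\{2(a+sd),\ (k+1)sd,\ (k-1)(1-s)d\}\,ds .$$

This function increases with $d$. With $b=a+d$, the integral is the mean value $\overline V$ over $[a,b]$ of

$$V(x)=\min\{2x,\ (k+1)(x-a),\ (k-1)(b-x)\}. \tag{3.1}$$

**Lemma 6.** *Let $k<\infty$, $2h\le c^2$, $0\le a<r^\star$ and $\Lambda(a,d(a))\ge\mu$. Then there are $F,G:\mathbb R\to\mathbb R$ satisfying (2.1)–(2.4) and (2.17), with $x_0=0$ and $L=1$, for which (1.2) interchanges $a$ and $b=a+d(a)$. They satisfy $F=-p$ and $G'(x)=1-x$ on $(-\infty,a]$. If $M\,d(a)\le2M_0a$, they also satisfy (2.5).*

*Proof.* Extend $V$ by zero outside $[a,b]$. For $\lambda\in[0,1]$ let $G(0)=0$ and $G'(x)=1-x+\lambda V(x)$. Let $F=-h+G+H$, where

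$$H(x)=\begin{cases}-M_0x,&x\le a,\\ -M_0a+\lambda M(\min\{x,b\}-a),&x\ge a.\end{cases}$$

Since $0\le V(x)\le2|x|$, condition (2.3) holds. The function $G'$ is continuous and piecewise linear with slopes in $[-k,k]$, which gives (2.4). Conditions (2.1), (2.2) and (2.17) are immediate. If $M\,d(a)\le2M_0a$, then $|H(x)|\le M_0a$ for $x\ge a$, which gives (2.5).

The quantity

$$\frac{F(b)-F(a)}{b-a}-G'(a)-G'(b)=\lambda(M+\overline V)-\Big(1-\frac{a+b}2\Big)$$

is negative at $\lambda=0$ and equals $\Lambda(a,d(a))-\mu\ge0$ at $\lambda=1$. Choose $\lambda$ so that it vanishes. Since $F(a)=-(b-a)G'(a)$, we obtain $F(b)=(b-a)G'(b)$. Both derivatives are positive, so (1.2) interchanges $a$ and $b$. □

Let $h^\star(k,M,M_0)$ be the supremum of those $h$ for which (2.1)–(2.5) and (2.13) guarantee, in all Banach spaces, that (1.2) converges to a solution. If $M_0=0$, then (2.5) forces $H=0$ and one may take $M=0$. It is therefore natural to assume that

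$$M_0>0\quad\text{or}\quad M=0. \tag{3.2}$$

**Theorem 7.** *Assume (3.2). For $1\le k\le\infty$,*

$$\max\Big\{\frac13,\ \Big(1+\frac{k(1-M_0^2)}8\Big)^{-2}\Big\}\cdot\frac\Theta2\ \le\ h^\star(k,M,M_0)\ \le\ \frac\Theta2. \tag{3.3}$$

*Moreover,*

$$\frac{h_\infty}{1+(1-M^2)/6}\le h^\star(\infty,M,M_0)\le\lim_{k\to\infty}h^\star(k,M,M_0)\le h_\infty. \tag{3.4}$$

*The upper bounds hold already for scalar equations. The constants in $\Theta/6\le h^\star\le\Theta/2$ are best possible.*

*Proof.* The lower bounds are Corollary 4. A counterexample for given $h$ and $k$ is also one for all larger $h$ and $k$. In particular $h^\star$ is nonincreasing in $k$, and it is enough to consider finite $k$ and values of $h$ just above the claimed upper bounds.

If $M_0=M$ and $2h>\Theta=c^2$, take $G(x)=x-x^2/2$ and $F=-p$. This $F$ has no real zero.

If $0<M_0<M$, let $\Theta<2h<c^2$, so that $r^\star>\mu$. For large $n$, the point $a=a_n$ satisfies $\Lambda(a,d(a))\ge a>\mu$ and $M\,d(a)\le2M_0a$. For the functions of Lemma 6, the iterates from $0$ are $a_0,\dots,a_n=a,b,a,b,\dots$. This proves (3.3).

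For (3.4), let $h_\infty<h<c^2/2$, so that $r^\star>\mu/3$. By (3.2) we can fix $a=a_n>\mu/3$ with $M\,d(a)\le2M_0a$. As $k\to\infty$,

$$\Lambda(a,d(a))\to3\big(a+d(a)/2\big)>\mu .$$

So Lemma 6 again gives a nonconvergent sequence for all large $k$.

By (3.3), $h^\star/\Theta\to1/2$ as $k(1-M_0)\to0$. By (3.4), $h^\star/\Theta\to1/6$ when $k=\infty$, $M_0\in(0,1)$ is fixed and $M\to1$. □

On the real line, the cycles of Lemma 6 are the only obstruction. The idea of proving convergence by excluding two-cycles is due to Coppel [7]; we give a direct argument.

**Theorem 8.** *Let $\mathcal X=\mathcal Y=\mathbb R$, $k<\infty$ and $2h\le\Theta$. Consider all problems that satisfy (2.1)–(2.4), (2.17) and $\overline U(x_0,r^\star/L)\subseteq\mathcal D$. Each has exactly one solution $x^\star$ in this interval, and the following are equivalent.*

1. *For each such problem, (1.2) converges to $x^\star$ when started at $x_0$ or at any point strictly between $x_0$ and $x^\star$.*
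2. *$\Lambda(a,d(a))<\mu$ for all $a\in[0,r^\star)$.*

*Proof.* After a reflection we may assume that $F(0)\le0$. For $-r^\star\le x<y\le r^\star$,

$$F(y)-F(x)\ge\int_x^y(\mu-|t|)\,dt>0 .$$

For $x\in[0,r^\star]$ we have $x+H(x)\ge0$ by (2.2), and so $x+H(x)\ge cx$ by (2.17). Hence $F(x)\ge-p(x)$. It follows that $F$ has exactly one zero $x^\star$ in $[-r^\star,r^\star]$, and $x^\star\ge0$.

Lemma 6 shows that (1) implies (2). Assume (2), and put $N(x)=x-F(x)/G'(x)$. Since $G'(x)\ge1-x$ for $x\ge0$,

$$a<N(a)\le a+d(a)<r^\star\qquad(0\le a<x^\star). \tag{3.5}$$

We claim that

$$0\le a<x^\star\ \text{ and }\ a<b\le N(a)\quad\Longrightarrow\quad N(b)>a. \tag{3.6}$$

Otherwise $-F(a)\ge(b-a)G'(a)$ and $F(b)\ge(b-a)G'(b)$. Put $u(x)=G'(x)-1+x$. On $[a,b]$, conditions (2.3) and (2.4) give

$$0\le u(x)\le2x,\qquad u(x)\le u(a)+(k+1)(x-a),\qquad u(x)\le u(b)+(k-1)(b-x).$$

Thus $u\le u(a)+u(b)+V$, with $V$ as in (3.1). Therefore

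$$2-a-b+u(a)+u(b)\le\frac{F(b)-F(a)}{b-a}\le M+1-\frac{a+b}2+u(a)+u(b)+\overline V .$$

This says that $\Lambda(a,b-a)\ge\mu$. As $b-a\le d(a)$, it contradicts (2), and (3.6) is proved.

If $x^\star=r^\star$, the iterates increase and stay below $x^\star$ by (3.5). Since $|F(x_n)|\le2|x_{n+1}-x_n|$, they converge to $x^\star$.

Now let $x^\star<r^\star$. Let $\beta=N(\bar a)$ be the maximum of $N$ on $[0,x^\star]$, so that $x^\star\le\beta<r^\star$. If $x^\star<b\le\beta$, then $\bar a<x^\star$, and $\bar a<N(b)<b$ by (3.6) and $F(b)>0$. So $N$ maps $[0,\beta]$ continuously into itself.

Let $\alpha$ and $\gamma$ be the lower and upper limits of an orbit in $[0,\beta]$, and suppose that $\alpha<\gamma$. Passing to subsequences of predecessors, we find $a,b\in[\alpha,\gamma]$ with $N(a)=\gamma$ and $N(b)=\alpha$. Since $N(a)\ge a$ and $N(b)\le b$, we have $a\le x^\star\le b$. If $a=x^\star$, then $\gamma=x^\star$, so $b=x^\star$ and $\alpha=x^\star$, which is impossible. Hence $a<x^\star\le b\le N(a)$. Now (3.6) gives $\alpha=N(b)>a\ge\alpha$, a contradiction. The orbit therefore converges to the only fixed point $x^\star$. □

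**Corollary 9.** *Let $\mathcal X=\mathcal Y=\mathbb R$, and assume (2.1)–(2.4), (2.13) and (2.17). Suppose that*

$$K\le(1+\sqrt2)L,\qquad\text{or}\qquad M\le2M_0\ \text{ and }\ K<(3+\sqrt{10})L .$$

*Then $2L\eta\le\Theta$ implies that (1.2), started at $x_0$, converges to a solution. Under (3.2), no larger bound on $\eta$ has this property. For $M=0$, the restriction $K<(3+\sqrt{10})L$ cannot be relaxed.*

*Proof.* Omitting the first entry of the minimum in $\Lambda$ gives

$$\Lambda(a,d)\le a+\kappa d,\qquad\kappa=\frac12+\frac{k^2-1}{4k}. \tag{3.7}$$

Since $2h\le\Theta$, we have $p(a)\le(\mu-a)\big(c-(a+\mu)/2\big)$. Thus, for $0\le a<r^\star\le\mu$,

$$d(a)\le(\mu-a)\Big(\frac12+\frac{M-2M_0}{2(1-a)}\Big).$$

The last factor is less than $1$ because $1-a>M$, and it is at most $\frac12$ if $M\le2M_0$. Also $\kappa\le1$ for $k\le1+\sqrt2$, and $\kappa<2$ for $k<3+\sqrt{10}$. In both cases $\Lambda(a,d(a))<\mu$, so Theorem 8 applies. The scalar examples of Theorem 7 show that the bound on $\eta$ is optimal.

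Finally let $M=0$, $h=\frac12$ and $3+\sqrt{10}\le k<\infty$. Then $d(a)=(1-a)/2$ and $\kappa\ge2$. For $a=a_n$ with $n$ large and $d=d(a)$, (3.7) is an equality. Hence $\Lambda(a,d(a))\ge1$, and Lemma 6 gives a sequence from $x_0$ that ends in a cycle. □

## 4. Special cases and applications

**(1) Case $M_0=M$.** Only the data of [2] are used, and $\Theta=(1-M)^2$. Condition (2.15) becomes

$$L\eta\le\frac{5(1-M)^2}{3(7-M^2)},$$

for every $K$. By contrast, positivity of the term $t_2$ in [2, (3.10)] requires $KL\eta^2<2$, so the range covered there shrinks to zero as $K\to\infty$.

The explicit hypotheses of [2, Lemma 5 and Theorem 6] need a correction. In [2, Example 1], conditions (3.5) and (3.6) of that paper are verified for $\eta=0.17$, $L=2.51$, $K=3.02$ and $M=0.1$. These numbers violate (1.3). They are valid constants for

$$G(x)=x-1.255x^2,\qquad F(x)=-0.17+0.9x-1.255x^2,\qquad x_0=0,$$

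and this $F$ has no real zero. Our comparisons therefore refer to the valid form of that theorem, in which $\{t_n\}$ is assumed to stay positive.

**(2) Case $F=G$ (Newton's method).** Here $M=M_0=0$. Condition (B) holds for $L\eta\le0.262$ and uses only the center condition (2.3). The corresponding bound in [9] is $3-2\sqrt2\approx0.172$.

**Example 1.** In $C[0,1]$ with the maximum norm, consider a Chandrasekhar-type equation with a nonsmooth term:

$$x(s)-x(s)\int_0^1\frac{s\,x(t)}{s+t}\,dt+\lambda\Big(|x(s)|-\int_0^1|x(t)|\,dt\Big)=y(s),\qquad0<\lambda<\tfrac12 .$$

Let $G$ consist of the first two terms, and let $x_0=0$. Then $\eta=\|y\|$ and $K=L=2\ln2$. The bracket is a difference of two numbers in $[0,\|x\|]$, so we may take $M_0=\lambda$ and $M=2\lambda$. On positive functions $H$ acts as the linear operator $x\mapsto\lambda(x-\int_0^1x)$, whose norm is $2\lambda$. Hence $M$ cannot be reduced on any ball about $x_0$.

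For $\lambda=0.495$ we have $\Theta=0.01$. Conditions (1.3) and (2.12) require $\|y\|<3.7\cdot10^{-5}$ and $\|y\|<1.5\cdot10^{-4}$, respectively. Condition (2.14) gives convergence for all $y$ with $\|y\|\le3\cdot10^{-3}$.

**Example 2.** Corollary 9 fails in dimension two, even when $K=L$. So the terms in $\delta$ cannot simply be deleted from (A). The construction adapts the classical piecewise quadratic two-cycle of Newton's method (cf. [14]).

Give $\mathbb R^2$ the norm $|s|+|t|$, and let

$$G(s,t)=\big(s,\ t-st-\tfrac12t|t|\big),\qquad x_0=0 .$$

Then $K=L=1$. With $\varepsilon=10^{-5}$, put

$$\eta=210\varepsilon,\quad M=1-236\varepsilon,\quad M_0=0.1,\quad P=(\eta,0),\quad P_\pm=(221\varepsilon,\pm10\varepsilon).$$

Prescribe

$$H(0)=0,\qquad H(P)=\big(-11\varepsilon,\,-10\varepsilon(1-\eta)\big),\qquad H(P_\pm)=(-11\varepsilon,\,\pm10\varepsilon M).$$

These values have norm at most $21\varepsilon$, so (2.5) holds at the four points. Condition (2.2) holds there too, since

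$$\|H(P)-H(P_\pm)\|\le20\varepsilon\le M\|P-P_\pm\|,\qquad\|H(P_+)-H(P_-)\|=M\|P_+-P_-\| .$$

In the coordinates $s\pm t$ our norm is the maximum norm. By McShane's theorem [12], a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. Extend both of these coordinates of $H$, and truncate each at $\pm M_0\|x\|$. Then (2.2) and (2.5) hold on $\mathbb R^2$.

For $F=G+H-P$ we find

$$F(0)=-P,\qquad F(P)=-G'(P)(P_+-P),\qquad F(P_\pm)=G'(P_\pm)(P_\pm-P_\mp).$$

The iterates are therefore $0,P,P_+,P_-,P_+,\dots$, although $2L\eta=420\varepsilon<424\varepsilon<\Theta$.

## Conclusion

Using the center–Lipschitz constant of $F-G$ at every step changes the admissible size of $L\eta$ from order $(1-M)^2$ to order $(1-M)(1-M_0)$. Under (2.13) and (3.2), the optimal threshold lies between $\Theta/6$ and $\Theta/2$, and both constants are best possible. It is determined asymptotically when $K(1-M_0)/L\to0$, and when $K=\infty$ and $M\to1$. For scalar equations it equals $\Theta/2$ in the ranges of Corollary 9. Its exact value for general parameters in Banach spaces is not determined here.
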